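\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lt}{\mathrm{L}^2}
\newcommand{\Ho}{\mathrm{H}^1}
\newcommand{\ct}{\tilde c}

\title{\LARGE \bf Positive Regulation of an Axial Dispersion Tubular Reactor
with Unknown Kinetics of Slope Bounded Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An isothermal axial dispersion tubular reactor with one reactant is controlled at its inlet and measured at its outlet. The reaction rate is unknown. It is only assumed to be time-independent, to consume the reactant, to be Lipschitz with an arbitrary constant, and to have slope at least $r$, where $r$ may be negative. First, we show that no control can guarantee, uniformly over these kinetics, a decay rate larger than $r-r_*$, where $r_*<0$ depends only on the Peclet number. Next, we prove an exact nonlinear separation principle: a linear boundary observer-based controller with nonpositive gains, whose output is cut off at zero, globally exponentially stabilizes all these reactors if, and only if, the linear design for the slope $r$ is stable. The concentrations stay nonnegative and the stability constants do not depend on the kinetics. Uniform positive regulation is therefore possible exactly when $r>r_*$. Finally, when the slope also has a known upper bound, a slow integrator drives the outlet concentration to any positive set point.
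\end{abstract}

\section{INTRODUCTION}
The rate of a chemical reaction is usually nonlinear and poorly known. It may even decrease with the concentration, as under substrate inhibition, and the desired steady state may then be unstable. A controller should reach this steady state from any initial profile, using the outlet measurement alone, without ever requesting a negative feed concentration.

For a tubular reactor with known linear kinetics, Piengeon and Winkin \cite{PW} study a boundary observer with gain $\gamma$, combined with an inlet feedback with gain $\kappa$. They prove a linear separation principle, conjecture that the loop is positive exactly when $\kappa\ge0\ge\gamma$, and propose the positive control of nonlinear reactors as a further problem. For power-law kinetics, \cite{YZPB} obtains exponential decay on a bounded invariant set, with feedback from the inlet value of the state. Global results for semilinear parabolic equations are available by state feedback \cite{KK} and by output feedback \cite{LP,SF}. They give sufficient conditions, rely on two-sided bounds on the nonlinearity, and leave the sign of the input free. An exact gain range is found in \cite{GM}, by a Popov criterion, for the linear heat equation with one nonlinearity at the boundary. To the best of our knowledge, no exact result is available when the nonlinearity is distributed and unknown and the input is constrained.

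The goal of this paper is to obtain such a result for the class of Lipschitz consumption kinetics with slope at least $r$. We use the observer of \cite{PW} with $\kappa,\gamma\le0$ and saturate the feed. This controller globally stabilizes the whole class as soon as it stabilizes one linear model (Theorem~\ref{th:main}). No margin is lost, and no upper bound on the slope enters the estimates. Moreover, when no choice of these two gains works, no other controller achieves uniform regulation (Theorem~\ref{th:limit} and Corollary~\ref{cor}).

The proof starts from the geometry of the observer. A signal crosses the reactor from inlet to outlet and returns through the observer from outlet to inlet, so the two equations form a circle. A negative $\kappa$ destroys the positivity of the linear loop, but the evolution of the $2\times2$ determinants of its solutions is positive. This idea has several precedents: \cite{KM} for diffusions on an interval, \cite{MN} for delay equations with negative feedback, and \cite{WM} in finite dimension. The passage from contraction of areas to global stability goes back to Hartman and Olech \cite{HO}; see also \cite{LM,San} and, for delay equations, \cite{An}. We prove a quantitative version in Hilbert space (Lemma~\ref{le:abstract}), which gives exponential estimates that are uniform over a noncompact class of systems.

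Section~\ref{se:model} presents the model, the problem and the controller. Section~\ref{se:limit} establishes the limit of performance. Section~\ref{se:area} deals with the contraction of areas, which is applied in Section~\ref{se:main} to prove the separation principle. Integral action is added in Section~\ref{se:int}, and Section~\ref{se:end} concludes.

Throughout, $s^\pm=\max(\pm s,0)$ and $\rho(\zeta)=e^{-Pe\,\zeta}$. The space $\Lt=\Lt(0,1)$ carries the inner product $\langle c,\varphi\rangle=\int_0^1\rho c\varphi$, and $\Ho=\Ho(0,1)$. We set $H=\Lt\times\Lt$ and $V=\Ho\times\Ho\subset H\subset V'$. The norms of $\Lt$ and $H$ are written $\|\cdot\|$. Unless stated otherwise, the constants $C$ and those in $O(\cdot)$ depend only on $Pe,r,\kappa,\gamma$.

\section{MODEL AND PROBLEM FORMULATION}\label{se:model}
In dimensionless variables, with Peclet number $Pe>0$, the reactant concentration satisfies
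\begin{equation}\label{eq:plant}
\begin{gathered}
c_t=\tfrac1{Pe}c_{\zeta\zeta}-c_\zeta-f(\zeta,c),\qquad y(t)=c(1,t),\\
\tfrac1{Pe}c_\zeta(0,t)-c(0,t)=-c_{in}(t),\qquad c_\zeta(1,t)=0 .
\end{gathered}
\end{equation}
For $r\in\R$, let $\mathcal K_r$ be the set of functions $f:(0,1)\times\R\to\R$ that are measurable in $\zeta$, Lipschitz in $c$ uniformly in $\zeta$, and such that
\begin{equation}\label{eq:class}
cf(\zeta,c)\ge0,\qquad \frac{f(\zeta,c_1)-f(\zeta,c_2)}{c_1-c_2}\ge r .
\end{equation}
The Lipschitz constant is arbitrary. We call a nonlinearity \emph{smooth} if it is $C^2$ in $c$ with bounded first and second derivatives. The model of \cite{PW} is $f=rc$ with $r>0$.

The steady states are parametrized by their outlet value. For $y\in\R$, let $c_y$ solve $(\rho c')'=Pe\,\rho f(\zeta,c)$ with $c(1)=y$ and $c'(1)=0$. The corresponding feed is $U(y)=c_y(0)-c_y'(0)/Pe$, and $U(0)=0$. If $y>0$, backward integration from $\zeta=1$ gives $c_y'\le0$, so that
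\begin{equation}\label{eq:shoot}
y\le c_y\le U(y).
\end{equation}
The function $U$ need not be monotone when $r<0$.

The problem $\mathbf P_r$ consists in finding, for any operating data $\bar u>0$ and $\bar y\ge0$, one controller $y\mapsto c_{in}$ with the following properties for every $f\in\mathcal K_r$.
\begin{itemize}
\item[(a)] $c_{in}\ge0$, and $c\ge0$ whenever $c(\cdot,0)\ge0$.
\item[(b)] The closed loop has an equilibrium $x^*$, and all its trajectories satisfy
\begin{equation}\label{eq:GES}
\|x(t)-x^*\|\le Me^{-\beta t}\|x(0)-x^*\|,\quad t\ge0,
\end{equation}
with $M,\beta>0$ independent of $f$.
\item[(c)] If the reactor has a steady state with feed $\bar u$ and outlet value $\bar y$, it is the reactor component of $x^*$.
\end{itemize}

Our controller is the observer of \cite{PW}, written for the deviation from the operating point:
\begin{equation}\label{eq:obs}
\begin{gathered}
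\ct_t=\tfrac1{Pe}\ct_{\zeta\zeta}-\ct_\zeta-r\ct,\\
\tfrac1{Pe}\ct_\zeta(0,t)=(1-\kappa)\ct(0,t),\\
\tfrac1{Pe}\ct_\zeta(1,t)=\gamma\big(\ct(1,t)-y(t)+\bar y\big),
\end{gathered}
\end{equation}
followed by a saturation:
\begin{equation}\label{eq:law}
c_{in}=\sigma\big(\bar u+\kappa\ct(0,t)\big),\quad \sigma(u)=\min(u^+,u_{\max}).
\end{equation}
Here $u_{\max}=\infty$ is allowed. The controller state $\ct$ is a deviation and is not required to be nonnegative. Except in Remark~\ref{re:pos}, we make the \textbf{Standing Assumption:} $\kappa\le0$ and $\gamma\le0$.

Let us write the loop in weak form. Put $k=-\kappa$, $g=-\gamma\rho(1)$ and, for $q\in\mathrm L^\infty(0,1)$,
\begin{align*}
b_q(c,\varphi)&=\int_0^1\rho\Big(\frac{c'\varphi'}{Pe}+qc\varphi\Big)+c(0)\varphi(0),\\
\tilde b(c,\varphi)&=b_r(c,\varphi)+kc(0)\varphi(0)+gc(1)\varphi(1).
\end{align*}
Then $x=(c,\ct)$ solves $\dot x=F(x)$ where, for $z=(\varphi,\tilde\varphi)\in V$,
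\begin{align*}
\langle F(x),z\rangle={}&-b_0(c,\varphi)-\langle f(\cdot,c),\varphi\rangle-\tilde b(\ct,\tilde\varphi)\\
&+\sigma(\bar u-k\ct(0))\varphi(0)+g(c(1)-\bar y)\tilde\varphi(1).
\end{align*}
In the proofs, we also use this formula for other functions $\sigma$ with slopes in $[0,1]$, and for $f=q(\zeta)c$ with $q\ge r$.

For bounded $q\ge r$ and $\ell\in[0,1]$, let $-A_{q,\ell}$ be the operator associated with the form
\begin{align*}
a_{q,\ell}(x,z)={}&b_q(c,\varphi)+\tilde b(\ct,\tilde\varphi)\\
&+\ell k\ct(0)\varphi(0)-gc(1)\tilde\varphi(1).
\end{align*}
We have $F(x_1)-F(x_2)=A_{q,\ell}(x_1-x_2)$, where $q$ and $\ell$ are difference quotients of $f$ and $\sigma$. Since $\|x\|_\infty^2\le C\|x\|\|x\|_V$, there is $\nu>0$, independent of $q$ and $\ell$, such that
\begin{equation}\label{eq:gard}
a_{q,\ell}(x,x)\ge\nu\|x\|_V^2-C\|x\|^2 .
\end{equation}
By the theory of monotone parabolic equations \cite[Ch.~2]{Li}, each $x_0\in H$ thus determines a unique solution $S(t)x_0$ in $C([0,\infty);H)\cap\Lt_{loc}([0,\infty);V)$, which is the limit of its Galerkin approximations. Moreover, the solutions of $\dot z=A_{q(t),\ell(t)}z+h$ satisfy
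\begin{equation}\label{eq:energy}
\sup_{[0,T]}\|z\|+\|z\|_{\Lt(0,T;V)}\le C_T\big(\|z(0)\|+\|h\|_{\Lt(0,T;V')}\big),
\end{equation}
with $C_T$ independent of the measurable coefficients $q,\ell$.

Suppose that $f$ is smooth, $F(x^*)=0$, and $\sigma$ is the identity near $\bar u-k\ct^*(0)$. With $q=f_c(\cdot,c^*)$, the $V'$-norm of $F(x^*+z)-A_{q,1}z$ is at most a constant times $\|z\|\|z\|_V$. Hence \eqref{eq:energy} yields, for $t\le T$,
\begin{equation}\label{eq:lin}
\|S(t)(x^*+z)-x^*-e^{tA_{q,1}}z\|\le C'\|z\|^2,
\end{equation}
where $C'$ may depend on $T$, $f$, $\sigma$ and $x^*$.

We finally recall the linear theory. As in \cite{PW}, let
\[
\omega_0(\kappa)=-\min_{\|c\|=1}\big(b_r(c,c)-\kappa c(0)^2\big)
\]
be the growth bound for $f=rc$ and $c_{in}=\kappa c(0,t)$. With $\hat c=\rho^{1/2}c$,
\[
b_r(c,c)=\int_0^1\!\Big(\frac{\hat c'^2}{Pe}+\big(\tfrac{Pe}4+r\big)\hat c^2\Big)+\frac{\hat c(0)^2+\hat c(1)^2}2,
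\]
which is invariant under $\hat c\mapsto\hat c(1-\cdot)$. Define
\begin{equation}\label{eq:rstar}
r_*=-\frac{Pe}4-\frac{\mu^2}{Pe},\quad \tan\mu=-\frac{2\mu}{Pe},\quad \frac\pi2<\mu<\pi .
\end{equation}
The minimum of $b_r(c,c)/\|c\|^2$ under $c(0)=0$ equals $r-r_*$ and is attained at $\phi(\zeta)=e^{Pe\,\zeta/2}\sin\mu\zeta$. By symmetry, the minimum under $c(1)=0$ is the same. As $\kappa\to-\infty$, the minimizers defining $\omega_0(\kappa)$ stay bounded in $\Ho$ and their inlet values tend to zero. Therefore
\begin{equation}\label{eq:omlim}
\omega_0(\kappa)\downarrow r_*-r\quad\text{as }\kappa\downarrow-\infty .
\end{equation}

The \emph{nominal loop} $A_{r,1}$ generates an analytic semigroup and has compact resolvent. Its eigenvalue problem is triangular in the variables $(c,\ct-c)$. By the above symmetry, its growth bound is therefore $-\beta_0$, where
\begin{equation}\label{eq:beta0}
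\beta_0=-\max\big(\omega_0(\kappa),\omega_0(\gamma)\big).
\end{equation}
This is the linear separation principle of \cite[Lemma~2]{PW}. The argument just given also covers $\kappa=\gamma$ and $r\le0$.

\begin{remark}\label{re:pos}
For arbitrary real gains, the nominal semigroup is positive if, and only if, $a_{r,1}(x^+,x^-)\le0$ on $V$; see \cite[Theorem~2.6]{Ou}. Since
\[
a_{r,1}(x^+,x^-)=k\ct^+(0)c^-(0)-gc^+(1)\ct^-(1),
\]
this means $\kappa\ge0\ge\gamma$, as conjectured in \cite{PW}. Such gains cannot stabilize an unstable model, because $\omega_0$ is nondecreasing. This is why we take $\kappa\le0$ and obtain (a) from the saturation.
\end{remark}

\section{LIMIT OF PERFORMANCE}\label{se:limit}
Let $r_1=|r|+1$, and let $\bar c$ be the steady state for $f=r_1c$ and $c_{in}=1$. By \eqref{eq:shoot}, $\min\bar c>0$. Every admissible slope can be realized along this profile.

\begin{lemma}\label{le:test}
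For each bounded $q\ge r$, there is a smooth $f\in\mathcal K_r$ with $f(\cdot,\bar c)=r_1\bar c$ and $f_c(\cdot,\bar c)=q$.
\end{lemma}
\begin{proof}
Choose $\vartheta\in C_c^\infty(\R)$ with $\vartheta(0)=0$, $\vartheta'(0)=1$ and $-(1+\|q-r_1\|_\infty)^{-1}\le\vartheta'\le1$. Set
\[
f(\zeta,c)=r_1c+(q(\zeta)-r_1)\,\eta\,\vartheta\big((c-\bar c(\zeta))/\eta\big).
\]
Where $\vartheta'\ge0$, the slope lies between $r_1$ and $q$. Elsewhere it is at least $r_1-1\ge r$. For small $\eta>0$, the second term vanishes when $c\le\frac12\min\bar c$ and is smaller than $\frac12r_1\min\bar c$ in modulus. Hence $cf\ge0$.
\end{proof}

In the next result, the input may have either sign and may depend on $f$ and on the initial state.

\begin{theorem}\label{th:limit}
Let $r\in\R$, $M\ge1$ and $\beta>\max(0,r-r_*)$. There are a smooth $f\in\mathcal K_r$ having $\bar c$ as a steady state, and initial states $c_0\ge0$ arbitrarily close to $\bar c$, for which no input $c_{in}\in\Lt_{loc}$ achieves
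\begin{equation}\label{eq:imp}
\|c(t)-\bar c\|\le Me^{-\beta t}\|c_0-\bar c\|\quad\text{for all }t\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
We screen the inlet by a thin layer of steep kinetics. Put $\delta=r-r_*$ and $\mathcal Lc=c''/Pe-c'$, so that $\mathcal L\phi=r_*\phi$. Let $\Theta$ be a smooth convex function that vanishes near $0$ and equals $s-\eta$ for $s\ge2\eta$. Then $0\le s\Theta'(s)-\Theta(s)\le\eta$ for $s\ge0$. The function $\psi=\Theta(\phi)\ge0$ vanishes near $\zeta=0$, satisfies $\psi'(1)=0$, and
\[
\mathcal L\psi=r_*\psi+J+O(\eta),\qquad J=\Theta''(\phi)\phi'^2/Pe\ge0 .
\]
Take $q=r+J/(\psi+\eta')$ with $\eta'>0$. Since $J=0$ wherever $\psi=0$, we have $(q-r)\psi\to J$ in $\Lt$ as $\eta'\to0$. Also $\psi\to\phi$ as $\eta\to0$. After normalizing $\psi$, we can thus arrange that
\[
\|\psi\|=1,\qquad \|\mathcal L\psi-q\psi+\delta\psi\|\le\varepsilon:=\frac{\beta-\delta}{4M}.
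\]
Let $f$ be given by Lemma~\ref{le:test}, and let $c_0=\bar c+s\psi$ with $s>0$. Put $I(t)=\langle c(t)-\bar c,\psi\rangle$. The input disappears when \eqref{eq:plant} is tested with $\psi$, and
\[
|\dot I+\delta I|\le\varepsilon\|c-\bar c\|+C'\|c-\bar c\|^2,
\]
where $C'$ depends only on $f$ and $\psi$. If \eqref{eq:imp} held, then
\[
e^{\delta t}I(t)\ge s-\frac s4-\frac{C'M^2s^2}{2\beta-\delta}\ge\frac s2
\]
for all $t$, provided that $s$ is small. But \eqref{eq:imp} also forces $e^{\delta t}I(t)\to0$, a contradiction.
\end{proof}

\section{CONTRACTION OF AREAS}\label{se:area}
When $\omega_0(0)>0$, the operator $A_{r,0}$, which corresponds to a saturated feed, is unstable. The operators $A_{q,\ell}$ then have no common Lyapunov functional. We show that they nevertheless contract areas when $\beta_0>0$. For two vectors of a Hilbert space, write
\[
\|z_1\wedge z_2\|^2=\|z_1\|^2\|z_2\|^2-\langle z_1,z_2\rangle^2 .
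\]

\begin{lemma}\label{le:area}
Let $q(\zeta,t)\ge r$ and $\ell(t)\in[0,1]$ be bounded and measurable. Any two solutions of $\dot z=A_{q(t),\ell(t)}z$ satisfy
\[
\|z_1(t)\wedge z_2(t)\|\le\|e^{tA_{r,1}}\|^2\,\|z_1(0)\wedge z_2(0)\| .
\]
\end{lemma}
\begin{proof}
We unfold the loop onto $\Omega=(0,1)\cup(1,2)$. Set $x(\xi)=c(\xi)$ for $\xi<1$, and $x(\xi)=\ct(2-\xi)$, $\rho(\xi)=\rho(2-\xi)$ for $\xi>1$. Then $a_{q,\ell}(x,z)$ is the sum of a local part, in which $x$ and $z$ are evaluated at the same points, and of the coupling
\begin{equation}\label{eq:coupling}
\ell k\,x(2)z(0)-g\,x(1^-)z(1^+).
\end{equation}

Let $\mathcal H$ be the space of antisymmetric square integrable functions on $\Omega^2$, with the inner product of $\Lt(\Delta,\rho\otimes\rho)$, where $\Delta=\{\xi<\eta\}$. We order $\mathcal H$ by the values on $\Delta$. Let $\mathcal V$ consist of the elements that are $\Ho$ on each of the four squares of $\Omega^2$. Their restrictions to $\Delta$ are the piecewise $\Ho$ functions that vanish on the diagonal. Hence $W^\pm\in\mathcal V$ whenever $W\in\mathcal V$. On $\mathcal V$, define
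\[
\mathfrak a_{q,\ell}(W,Z)=\int_\Omega a_{q,\ell}\big(W(\cdot,\eta),Z(\cdot,\eta)\big)\rho(\eta)\,{\rm d}\eta .
\]
By \eqref{eq:gard} and antisymmetry, this bounded form is coercive on $\mathcal V$ up to a multiple of $\|W\|^2$.

The function $W(\xi,\eta)=z_1(\xi)z_2(\eta)-z_2(\xi)z_1(\eta)$ has norm $\|z_1\wedge z_2\|$ and belongs to $\Lt_{loc}([0,\infty);\mathcal V)$. For $Z\in\mathcal V$,
\[
\langle W,Z\rangle=\iint_{\Omega^2}z_1(\xi)z_2(\eta)Z(\xi,\eta)\rho(\xi)\rho(\eta).
\]
The product rule and the antisymmetry of $Z$ give
\begin{equation}\label{eq:W}
\langle\dot W,Z\rangle+\mathfrak a_{q(t),\ell(t)}(W,Z)=0,
\end{equation}
first for finite sums of antisymmetrized products $Z$, and then for all $Z\in\mathcal V$ by density.

Now take $Y,Z\ge0$ in $\mathcal V$. For almost every $\eta$, we have $Y(2,\eta)\le0\le Z(0,\eta)$, while $Y(1^-,\eta)$ and $Z(1^+,\eta)$ both have the sign of $\eta-1$. Thus each term of \eqref{eq:coupling} makes a nonpositive contribution to $\mathfrak a_{q,\ell}(Y,Z)$. As $q\ge r$ and $\ell\le1$, it follows that
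\begin{equation}\label{eq:dom}
\mathfrak a_{q,\ell}(Y,Z)\ge\mathfrak a_{r,1}(Y,Z)\quad\text{for }Y,Z\ge0 .
\end{equation}
It also follows that $\mathfrak a_{q,\ell}(Y^+,Y^-)\le0$ for all $Y\in\mathcal V$, since the local part vanishes on this pair.

This gives a maximum principle. Suppose that $Y(0)\ge0$ and $\langle\dot Y,Z\rangle+\mathfrak a_{q,\ell}(Y,Z)\ge0$ for all $Z\ge0$. The choice $Z=Y^-$ yields
\[
\tfrac12\tfrac{\rm d}{{\rm d}t}\|Y^-\|^2\le-\mathfrak a_{q,\ell}(Y^-,Y^-)\le C\|Y^-\|^2,
\]
so that $Y(t)\ge0$ for all $t$.

Let $\overline W$ solve \eqref{eq:W} for $(q,\ell)=(r,1)$, with $\overline W(0)=|W(0)|$. The maximum principle gives $\overline W\ge0$. By \eqref{eq:dom}, it then applies to $\overline W\pm W$, and so $|W|\le\overline W$. Finally, the solution operator for $\overline W$ is the restriction of $e^{tA_{r,1}}\otimes e^{tA_{r,1}}$ to $\mathcal H$, because the two agree on antisymmetrized products. Its norm is at most $\|e^{tA_{r,1}}\|^2$.
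\end{proof}

The next lemma turns the contraction of areas into an estimate on distances. Local stability is assumed, but its constants do not enter the conclusion.

\begin{lemma}\label{le:abstract}
Let $S(t)$ be a continuous semiflow on a real Hilbert space, for which $0$ is a locally exponentially stable equilibrium. Let $L\ge1$ and $\alpha>0$. Suppose that each trajectory $x(t)=S(t)x_0$ is differentiable for $t>0$ and has a linear evolution family $\Phi(t,s)$ such that:
\begin{itemize}
\item[(i)] $\Phi(t,0)$ is the G\^ateaux derivative of $S(t)$ at $x_0$, and $\dot x(t)=\Phi(t,s)\dot x(s)$ for $t\ge s>0$;
\item[(ii)] $\|\Phi(t,s)\|\le L$ for $0\le t-s\le1$, and for $t\ge s$,
\[
\|\Phi(t,s)z_1\wedge\Phi(t,s)z_2\|\le Le^{-\alpha(t-s)}\|z_1\|\|z_2\|;
\]
\item[(iii)] $\|\dot x(1)\|\le L\|x_0\|$;
\item[(iv)] $\|x(t)\|\le L\|\dot x(t)\|$ for $t>0$.
\end{itemize}
Then $\|S(t)x_0\|\le Me^{-\beta t}\|x_0\|$ for all $x_0$ and $t\ge0$, where $M,\beta>0$ depend only on $L$ and $\alpha$.
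\end{lemma}
\begin{proof}
Here the constants depend only on $L$ and $\alpha$. By (i) and (ii), $S(t)$ is $L$-Lipschitz for $t\le1$. Let $R\in(0,\infty]$ be the radius of the largest open ball centered at $0$ in the basin of attraction, and fix $x_0$ with $\|x_0\|<R$. For $\theta\in[0,1]$, put
\[
x=S(t)(\theta x_0),\qquad z=\partial_\theta x,\qquad e=\partial_tx .
\]
At $t=1$, these three vectors have norm at most $L\|x_0\|$. Hence
\begin{equation}\label{eq:swept}
\mathcal A(t):=\|z(t)\wedge e(t)\|\le Ce^{-\alpha t}\|x_0\|^2,\quad t\ge1 .
\end{equation}

The segment $\{\theta x_0\}$ is a compact subset of the basin, so it is attracted exponentially and uniformly. Therefore
\[
N_j(\theta)=\max_{t\ge1}\,t^j\|S(t)(\theta x_0)\|^2,\qquad j=0,1,
\]
are well defined and continuous, with $N_j(0)=0$. We shall bound their upper left Dini derivatives by $C\|x_0\|^2$ on $(0,1]$. This implies $N_j(1)\le C\|x_0\|^2$.

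The bound is clear at a zero of $N_j$. Otherwise, let $T$ be a maximizing time. Using the same time $T$ at $\theta-h$ gives
\[
\limsup_{h\downarrow0}\frac{N_j(\theta)-N_j(\theta-h)}h\le2T^j\langle x(T),z(T)\rangle .
\]
If $T=1$, the right-hand side is at most $2L^2\|x_0\|^2$. Suppose that $T>1$. Then $2T^j\langle x(T),e(T)\rangle=-j\|x(T)\|^2$. Since $x(T)\ne0$, (iv) shows that $e\ne0$ on $[1,T]$. On this interval, write
\[
z=pe+n,\qquad p\in\R,\quad n\perp e,\quad \|n\|=\mathcal A/\|e\| .
\]
Using (iv) again, we get
\begin{equation}\label{eq:dini}
2T^j\langle x(T),z(T)\rangle\le2LT^j\mathcal A(T)+j|p(T)|\,\|x(T)\|^2 .
\end{equation}
The first term on the right is at most $C\|x_0\|^2$ by \eqref{eq:swept}. This settles the case $j=0$ and proves that
\begin{equation}\label{eq:over}
\|S(t)x_0\|\le C_0\|x_0\|\quad\text{for }t\ge0,\ \|x_0\|<R .
\end{equation}

Let now $j=1$. For $1\le s\le T$, we have $\|x(T)\|\le C_0\|x(s)\|$. Indeed, if $\|x(s)\|<R$, this is \eqref{eq:over} started at $x(s)$. If not, it follows from $\|x(T)\|\le C_0\|x_0\|<C_0R$. Consequently,
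\begin{equation}\label{eq:speed}
\|x(T)\|\le LC_0\|e(s)\|,\qquad 1\le s\le T .
\end{equation}
Since $|p(1)|\le\|z(1)\|/\|e(1)\|$, \eqref{eq:over} and \eqref{eq:speed} give $|p(1)|\|x(T)\|^2\le L^2C_0^2\|x_0\|^2$. For $1\le s\le t\le\min(s+1,T)$, we have $z(t)=p(s)e(t)+\Phi(t,s)n(s)$, and so
\[
|p(t)-p(s)|\le\frac{L\mathcal A(s)}{\|e(s)\|\|e(t)\|}\le\frac{L^3C_0^2\mathcal A(s)}{\|x(T)\|^2}.
\]
Summing over the integers $s$ and using \eqref{eq:swept} yields $|p(T)|\|x(T)\|^2\le C\|x_0\|^2$. By \eqref{eq:dini}, this settles $j=1$.

We have shown that $t\|S(t)x_0\|^2\le C\|x_0\|^2$ for $t\ge1$ and $\|x_0\|<R$. Thus there is $t_0$, depending only on $L$ and $\alpha$, such that $\|S(t_0)x_0\|\le\frac12\|x_0\|$ on this ball. If $R$ were finite, the Lipschitz map $S(t_0)$ would send a strictly larger ball into the basin, contrary to the definition of $R$. Hence $R=\infty$, and iterating $S(t_0)$ completes the proof.
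\end{proof}

For the reactor, only (iv) and local stability will remain to be checked.

\begin{lemma}\label{le:crit}
Assume that $\beta_0>0$. Let $f$ and $\sigma$ be smooth, with $f_c\ge r$ and $0\le\sigma'\le1$. Let $x^*$ be a locally exponentially stable equilibrium such that
\begin{equation}\label{eq:res}
\|x-x^*\|\le L_0\|F(x)\|\quad\text{if }x\in V,\ F(x)\in H .
\end{equation}
Then \eqref{eq:GES} holds with $M,\beta$ depending only on $L_0$ and $Pe,r,\kappa,\gamma$.
\end{lemma}
\begin{proof}
We translate $x^*$ to $0$ and check the hypotheses of Lemma~\ref{le:abstract}. Let $\Phi$ be the evolution family of the equation linearized along a trajectory. It has the form $\dot z=A_{q(t),\ell(t)}z$, so (ii) follows from \eqref{eq:energy} and Lemma~\ref{le:area}.

Next we prove a smoothing estimate that involves no upper bound on $f_c$, by adapting the usual argument for gradient flows \cite{Br}. Write $F=-E'+G$ with
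\begin{align*}
E(x)={}&\tfrac12b_0(c,c)+\tfrac12\tilde b(\ct,\ct)+\tfrac{|r|}2\|x\|^2\\
&+\int_0^1\rho\int_0^{c}\big(f(\zeta,c^*+s)-f(\zeta,c^*)\big)\,{\rm d}s\,{\rm d}\zeta .
\end{align*}
The functional $E$ is convex, $0\le E(x)\le\langle E'(x),x\rangle$, and $\|G(x)\|_{V'}\le C\|x\|_V$. We compute on the Galerkin approximations, with $e=\dot x$. By \eqref{eq:energy}, and by testing the equation with $x$,
\[
\int_0^1\big(\|x\|_V^2+E(x)\big)\le C\|x_0\|^2 .
\]
Let $I_1=\int_0^1t\|e\|^2$ and $I_2=\int_0^1t^2\|e\|_V^2$. Test the equation with $te$, and its time derivative with $t^2e$. With \eqref{eq:gard}, we obtain
\begin{gather*}
I_1\le C\|x_0\|^2+C\|x_0\|I_2^{1/2},\\
\sup_{t\le1}t^2\|e(t)\|^2+I_2\le CI_1 .
\end{gather*}
Hence $t\|e(t)\|\le C\|x_0\|$ for $t\le1$. In the limit, the solution is Lipschitz from $[s,1]$ to $H$, with constant $C\|x_0\|/s$. In particular, it is differentiable at almost every $s\in(0,1)$.

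Consider now difference quotients $z_h$ of the solution, with respect to the initial state or to time. They solve $\dot z_h=A_{q_h,\ell_h}z_h$, where $q_h,\ell_h$ are uniformly bounded and converge locally in measure to $q,\ell$. Suppose that $z_h(s)\to z_s$ in $H$, and put $z=\Phi(\cdot,s)z_s$. By dominated convergence, $(A_{q_h,\ell_h}-A_{q,\ell})z\to0$ in $\Lt(s,T;V')$. So $z_h(t)\to z(t)$ for $t\ge s$, by \eqref{eq:energy}. For the initial state, apply this with $s=0$. For time, apply it at arbitrarily small points $s$ of differentiability. This proves (i) and (iii), and shows that $\dot x$ is continuous for $t>0$. Finally, \eqref{eq:res} gives (iv) for almost every $t$, hence for all $t>0$.
\end{proof}

\section{OBSERVER-BASED FEEDBACK}\label{se:main}
In Lemmas~\ref{le:static}--\ref{le:res}, we assume that $\beta_0>0$. Then $r>r_*$ by \eqref{eq:omlim}, and $\tilde b$ is coercive on $\Ho$. Define $\chi\in\Ho$ and the static gain $K$ of the controller by
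\begin{equation}\label{eq:K}
\tilde b(\chi,\varphi)=g\varphi(1)\quad(\varphi\in\Ho),\qquad K=k\chi(0).
\end{equation}
Testing with $\chi^-$ shows that $\chi\ge0$, so $K\ge0$.

\begin{lemma}\label{le:static}
Let $q\ge r$ be bounded, $h\in H$ and $d\in\R$. If $x\in V$ satisfies $a_{q,1}(x,z)=\langle h,z\rangle+d\varphi(0)$ for all $z=(\varphi,\tilde\varphi)\in V$, then
\[
\|x\|\le C(\|h\|+|d|).
\]
If $h=0$, then $c(1)=G_qd$ with $0<G_q\le C$. For each $R$, the numbers $G_q$ with $r\le q\le R$ have a positive lower bound.
\end{lemma}
\begin{proof}
Since $r>r_*$, the form $b_q$ is coercive on $\{c(0)=0\}$ and on $\{c(1)=0\}$. Let $\psi_0,\psi_1$ solve $(\rho\psi')'=Pe\,\rho q\psi$ with boundary values $(1,0)$ and $(0,1)$, respectively. By the weak maximum principle, they are nonnegative and nonincreasing with respect to $q$. Put
\[
m_j=b_q(\psi_j,\psi_j),\quad m=-b_q(\psi_0,\psi_1)=-\frac{\rho(1)\psi_0'(1)}{Pe}.
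\]
The number $m_j>0$ is the minimum of $b_q$ for the given boundary values, so it is nondecreasing in $q$. The number $m>0$ is nonincreasing in $q$.

Let $y=c(1)$. The controller equation gives $\ct=y\chi+O(\|h\|)$ in $\Ho$. Testing the reactor equation with $\psi_0$ and $\psi_1$ then gives
\begin{equation}\label{eq:2x2}
\begin{aligned}
m_0c(0)+(K-m)y&=d+O(\|h\|),\\
-mc(0)+m_1y&=O(\|h\|).
\end{aligned}
\end{equation}
The determinant of this system is
\[
D_q=m_0m_1\theta_q,\qquad \theta_q=1-\frac{m(m-K)}{m_0m_1}.
\]

We claim that $D_r>0$. Replace $r$ by $r+s$, $s\ge0$, in both the reactor and the controller. The determinant depends continuously on $s$. It cannot vanish, since $s$ would then be an eigenvalue of $A_{r,1}$. For large $s$, the form $b_{r+s}$ is positive definite, so $m_0m_1>m^2$ and the determinant is positive. The claim follows.

For general $q$, either $m\le K$ and $\theta_q\ge1$, or $m>K$ and $\theta_q\ge\theta_r$ by the monotonicity of $m,m_0,m_1$. Thus $D_q\ge\min(1,\theta_r)m_0m_1$. Cramer's rule yields $|c(0)|+|y|\le C(\|h\|+|d|)$, uniformly in $q$. The remainder $c^\circ=c-c(0)\psi_0-y\psi_1$ vanishes at both ends and satisfies
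\[
(r-r_*)\|c^\circ\|^2\le b_q(c^\circ,c^\circ)=b_q(c,c^\circ)\le\|h\|\|c^\circ\| .
\]
This proves the estimate. If $h=0$, then \eqref{eq:2x2} gives $G_q=m/D_q$, and the remaining assertions follow from the same monotonicity.
\end{proof}

We first apply the results of Section~\ref{se:area} to linear loops.

\begin{lemma}\label{le:linear}
For each $\beta'\in(0,\beta_0)$, there is $M'$ such that $\|e^{tA_{q,1}}\|\le M'e^{-\beta't}$ for all bounded $q\ge r$.
\end{lemma}
\begin{proof}
Let $q_s=r+s(q-r)$, and let $\Sigma$ be the set of $s\in[0,1]$ for which $A_{q_s,1}$ is exponentially stable. It contains $0$ and is open, by bounded perturbation. For $s\in\Sigma$, Lemma~\ref{le:crit} applies with $f=q_sc$, $\sigma(u)=u$ and $\bar u=\bar y=0$, because Lemma~\ref{le:static} provides \eqref{eq:res}. Hence $\|e^{tA_{q_s,1}}\|\le Me^{-\beta t}$, with constants independent of $s$ and $q$. So $\Sigma$ is also closed, and the estimate holds for $s=1$.

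Now replace $r$ and $q$ by $r-\beta'$ and $q-\beta'$. This replaces $A_{q,1}$ by $A_{q,1}+\beta'I$, and $\beta_0$ by $\beta_0-\beta'>0$. The first part shows that $e^{\beta't}e^{tA_{q,1}}$ is bounded uniformly in $t$ and $q$.
\end{proof}

Let us turn to the equilibrium for $f\in\mathcal K_r$. Put $v=\bar u+K\bar y$. Without saturation, the equilibria are the pairs
\begin{equation}\label{eq:equil}
x^*=\big(c_{y^*},(y^*-\bar y)\chi\big),\qquad U(y^*)+Ky^*=v .
\end{equation}
Apply Lemma~\ref{le:static}, with $h=0$, to the difference of two pairs $(c_y,y\chi)$. It shows that the difference quotients of $y\mapsto U(y)+Ky$ are of the form $1/G_q$. This map is therefore an increasing bijection of $\R$, and it fixes $0$. So \eqref{eq:equil} defines a unique $x^*$. When $v>0$, we have $y^*>0$, and \eqref{eq:shoot} gives
\begin{equation}\label{eq:eqb}
0<c^*\le u^*:=U(y^*)\le v .
\end{equation}

Let $u_{\max}\ge2v>0$ and $0<\varepsilon<\min(u^*,v/2)$. Denote by $\sigma_\varepsilon$ the convolution of $\sigma$ with an even mollifier supported in $[-\varepsilon,\varepsilon]$. Then $0\le\sigma_\varepsilon'\le1$, $0\le\sigma_\varepsilon(u)\le\max(u,\varepsilon)$, and $\sigma_\varepsilon(u)=u$ on $[\varepsilon,3v/2]$. Thus $x^*$ is an equilibrium for both $\sigma$ and $\sigma_\varepsilon$.

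\begin{lemma}\label{le:res}
If $\varepsilon/v$ is small enough, the loop with $f\in\mathcal K_r$ and $\sigma_\varepsilon$ satisfies \eqref{eq:res}, with $L_0$ depending only on $Pe,r,\kappa,\gamma$.
\end{lemma}
\begin{proof}
Let $h=F(x)\in H$, $y=c(1)$ and $u=\bar u-k\ct(0)$. If $u\in[\varepsilon,3v/2]$, then $h=A_{q,1}(x-x^*)$ for some $q\ge r$, and Lemma~\ref{le:static} applies.

Suppose that $u$ is outside this interval. The controller equation gives $\ct=(y-\bar y)\chi+O(\|h\|)$ in $\Ho$, whence
\begin{equation}\label{eq:u}
u=v-Ky+O(\|h\|).
\end{equation}
Test the reactor equation with $-c^-$ and with $c$. Since $cf\ge0$, $\sigma_\varepsilon\ge0$ and $b_0$ is coercive,
\begin{equation}\label{eq:two}
\|c^-\|_{\Ho}\le C\|h\|,\quad \|c\|_{\Ho}\le C(\sigma_\varepsilon(u)+\|h\|).
\end{equation}
The first inequality and \eqref{eq:u} give $u\le v+C\|h\|$. If $u>3v/2$, it follows that $v\le C\|h\|$. If $u<\varepsilon$, the second inequality and \eqref{eq:u} give $v\le C(\varepsilon+\|h\|)$, and again $v\le C\|h\|$ when $\varepsilon/v$ is small.

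In both cases $\sigma_\varepsilon(u)\le C\|h\|$, so $\|c\|_{\Ho}\le C\|h\|$ by \eqref{eq:two}. Also $\|c^*\|_\infty\le C\|h\|$ by \eqref{eq:eqb}. Since $\ct-\ct^*=(y-y^*)\chi+O(\|h\|)$, the result follows.
\end{proof}

We can now prove the separation principle.

\begin{theorem}\label{th:main}
Let $r\in\R$ and $\kappa,\gamma\le0$. The controller \eqref{eq:obs}--\eqref{eq:law} with $u_{\max}=\infty$ solves $\mathbf P_r$ if, and only if,
\begin{equation}\label{eq:cond}
\omega_0(\kappa)<0\quad\text{and}\quad\omega_0(\gamma)<0 .
\end{equation}
Under \eqref{eq:cond}, the following hold for all $\bar u>0$, $\bar y\ge0$ and $2(\bar u+K\bar y)\le u_{\max}\le\infty$.
\begin{itemize}
\item[(i)] Properties (a)--(c) hold for every $f\in\mathcal K_r$, with $M$ and $\beta$ depending only on $Pe,r,\kappa,\gamma$.
\item[(ii)] For each $\beta'\in(0,\beta_0)$, there is $M'$, depending only on $Pe,r,\kappa,\gamma,\beta'$, such that for every smooth $f\in\mathcal K_r$, \eqref{eq:GES} holds with $(M',\beta')$ for $x(0)$ in a neighborhood of $x^*$. This neighborhood may depend on $f$ and on the operating data.
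\end{itemize}
\end{theorem}
\begin{proof}
Suppose that the controller solves $\mathbf P_r$. Take $\bar u=1$, $\bar y=\bar c(1)$, and $f$ from Lemma~\ref{le:test} with $q=r$. Then $x^*=(\bar c,0)$. By \eqref{eq:GES} and \eqref{eq:lin}, $A_{r,1}$ is exponentially stable, which is \eqref{eq:cond}.

Conversely, assume \eqref{eq:cond}. Clearly $c_{in}\ge0$. Testing \eqref{eq:plant} with $-c^-$ shows that $\|c^-(t)\|$ is nonincreasing, which proves (a). If $U(\bar y)=\bar u$, then $y^*=\bar y$ by \eqref{eq:equil}, which proves (c).

For (b), suppose first that $f$ is smooth, and replace $\sigma$ by $\sigma_\varepsilon$. By \eqref{eq:lin} and Lemma~\ref{le:linear}, $x^*$ is locally exponentially stable. Lemmas~\ref{le:crit} and~\ref{le:res} then give \eqref{eq:GES}, with constants depending only on $Pe,r,\kappa,\gamma$.

Any $f\in\mathcal K_r$ is a uniform limit of smooth $f_n\in\mathcal K_r$. Indeed, if $r\ge0$, mollify $f$ in $c$ and subtract the value at $c=0$. If $r<0$, mollify $f(\zeta,\mathrm{sgn}(c)(|c|-1/n)^+)$ with a kernel of radius $1/n$. Choose $\varepsilon_n\to0$ admissible for $f_n$, and let $F_n$ and $x_n^*$ correspond to $(f_n,\sigma_{\varepsilon_n})$. For large $n$, Lemma~\ref{le:res} gives
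\[
\|x^*-x_n^*\|\le L_0\|F_n(x^*)\|\le L_0\|f_n-f\|_\infty\to0 .
\]
The trajectories converge on bounded time intervals, by \eqref{eq:energy}. So \eqref{eq:GES} passes to the limit, and (i) is proved.

For (ii), choose $\beta''\in(\beta',\beta_0)$, and let $M''\ge1$ be the corresponding constant in Lemma~\ref{le:linear}. Fix $T$ with $2M''e^{-\beta''T}\le e^{-\beta'T}$. By \eqref{eq:lin}, for small $z$ and $t\le T$,
\[
\|S(t)(x^*+z)-x^*\|\le2M''e^{-\beta''t}\|z\| .
\]
Iterating over intervals of length $T$ gives (ii) with $M'=2M''$.
\end{proof}

\begin{corollary}\label{cor}
The problem $\mathbf P_r$ is solvable by some controller if, and only if, $r>r_*$. In that case, \eqref{eq:obs}--\eqref{eq:law} with $u_{\max}=\infty$ solves it for all sufficiently negative $\kappa$ and $\gamma$. Every local rate $\beta'\in(0,r-r_*)$, in the sense of Theorem~\ref{th:main}(ii), is achieved by suitable gains, and no controller achieves such a rate $\beta'>r-r_*$.
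\end{corollary}
\begin{proof}
The positive statements follow from Theorem~\ref{th:main} and \eqref{eq:omlim}. For the negative ones, take $\bar u=1$ and $\bar y=\bar c(1)$, and start the controller at its equilibrium state. Then \eqref{eq:GES} implies \eqref{eq:imp}, and Theorem~\ref{th:limit} applies.
\end{proof}

\begin{remark}
(i) Condition \eqref{eq:cond} can be evaluated with the formulas of \cite[Lemma~1]{PW}. For $Pe=2$, one finds $r_*\approx-2.558$, while $\omega_0(0)>0$ for $r$ below approximately $-1.354$. Between these values, $\mathcal K_r$ contains reactors whose target is unstable in open loop, by Lemma~\ref{le:test}. For $r=-2$, the condition says that both gains are below approximately $-1.785$. This class contains, for instance, the inhibited rates $f=r_0(\zeta)c/(1+|c|)^2$ with any catalyst profile $0\le r_0\le54$. Since $r_*<-\pi^2/(4Pe)$, any given $r$ is admissible when dispersion is strong enough.

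(ii) The estimate extends to rates that satisfy \eqref{eq:class} on $[0,\infty)$, vanish at $c=0$ and are merely continuous in $c$. Power laws of any positive order are examples, with $r=0$. Consider a weak solution with $c\ge0$ and $f(\cdot,c)\in\Lt_{loc}([0,\infty);\Lt)$. For $n>|r|$, the functions
\[
f_n(\zeta,c)=\min_{0\le s\le c}\big(f(\zeta,s)+n(c-s)\big),
\]
extended by $r^+c$ for $c<0$, belong to $\mathcal K_r$ and increase to $f$ on $[0,\infty)$. By \eqref{eq:energy}, the corresponding trajectories converge to the given one. The equilibria $x_n^*$ are bounded by \eqref{eq:eqb}, so \eqref{eq:GES} shows that they form a Cauchy sequence. Hence \eqref{eq:GES} holds for the given solution with $x^*=\lim x_n^*$ and the same $M,\beta$.
\end{remark}

\section{INTEGRAL ACTION}\label{se:int}
The feed $U(\bar y)$ that produces a prescribed outlet value depends on the unknown kinetics. Because the constants of Theorem~\ref{th:main} do not depend on $\bar u$, this feed can be found by low-gain integral control, in the spirit of \cite{DL}. We keep \eqref{eq:obs} and replace \eqref{eq:law} by
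\begin{equation}\label{eq:int}
c_{in}=\big(w^++\kappa\ct(0,t)\big)^+,\quad \dot w=\varepsilon(\bar y-y+w^-).
\end{equation}
The term $w^-$ prevents windup. Well-posedness on $H\times\R$ and property (a) follow as before.

\begin{theorem}\label{th:int}
Let $\kappa,\gamma\le0$ satisfy \eqref{eq:cond}, and let $R\ge r^+$. There is $\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$, every $\bar y>0$ and every $f\in\mathcal K_r$ with slopes at most $R$, the point $(c_{\bar y},0,U(\bar y))$ is a globally exponentially stable equilibrium of \eqref{eq:plant}, \eqref{eq:obs}, \eqref{eq:int}. The stability constants do not depend on $f$ or $\bar y$.
\end{theorem}
\begin{proof}
Here the constants may also depend on $R$. Let $x^*(s)$ and $y^*(s)$ be given by \eqref{eq:equil} with $\bar u=s$. By Lemma~\ref{le:static}, $x^*(\cdot)$ is $C$-Lipschitz. The same lemma shows that
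\[
\Gamma(w)=y^*(w^+)-w^--\bar y
\]
has slopes in an interval $[\lambda,C]$ with $\lambda>0$ independent of $f$ and $\bar y$. Its zero is $w^*=U(\bar y)>0$, and $x^*(w^*)=(c_{\bar y},0)$. By continuity, \eqref{eq:GES} also holds for $\bar u=0$. Fix $T$ with $Me^{-\beta T}\le1/4$, and put
\[
X(t)=\|x(t)-x^*(w(t)^+)\|,\qquad Y(t)=|w(t)-w^*| .
\]

Let $w_0=w(0)$ and $d=\max_{[0,T]}|w-w_0|$. Compare $x$ with the solution for the constant value $\bar u=w_0^+$ and the same initial state. By \eqref{eq:energy} and \eqref{eq:GES},
\begin{gather*}
X(T)\le\tfrac14X(0)+Cd,\\
\|y-y^*(w_0^+)\|_{\Lt(0,T)}\le C(X(0)+d).
\end{gather*}
Integrating \eqref{eq:int} therefore gives, for $t\le T$,
\[
w(t)-w_0=-\varepsilon t\,\Gamma(w_0)+O\big(\varepsilon(X(0)+d)\big).
\]
For small $\varepsilon$, it follows that $d\le C\varepsilon(X(0)+Y(0))$, and then
\begin{align*}
X(T)&\le(\tfrac14+C\varepsilon)X(0)+C\varepsilon Y(0),\\
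Y(T)&\le(1-\varepsilon\lambda T+C\varepsilon^2)Y(0)+C\varepsilon X(0).
\end{align*}
So, for small $\varepsilon$, the quantity $Y+\sqrt\varepsilon X$ is multiplied by at most $1-\varepsilon\lambda T/2$ over each interval of length $T$. It is equivalent to the distance to the equilibrium, and it grows by a bounded factor within each interval. This proves the theorem.
\end{proof}

\section{CONCLUDING REMARKS}\label{se:end}
We have determined when an isothermal tubular reactor can be regulated with a nonnegative feed, globally and uniformly over all Lipschitz consumption kinetics with slope at least $r$. This is possible exactly when $r>r_*$, and the linear observer of \cite{PW}, with nonpositive gains and a saturation, is then sufficient. Its admissible gains are exactly those of the linear design. For smooth kinetics, its local decay rate approaches the best uniform rate that any control can achieve.

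The global rate $\beta$ given by Lemma~\ref{le:abstract} is not claimed to be optimal, and its best value remains to be found. The proof of Lemma~\ref{le:area} relies on the presence of a single species, so nonisothermal reactors with coupled mass and energy balances are not covered.

\end{document}
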